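\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm,nohead]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Starting points for Newton's method on random polynomial\\ functions with values in a cone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence theorems for Newton's method on a cone inclusion $F(x)\in C$ assume a starting point which satisfies Robinson's condition and is almost feasible. We show how to find such a point when $F$ is a random real polynomial function and $C$ is an arbitrary closed convex cone. If the number of variables exceeds the statistical dimension of the polar cone by a lower order margin, then a polynomial time procedure returns, with high probability, a point which passes Smale's $\alpha$-test for the exact and the inexact Newton's method. This is the threshold at which the linearized inclusion becomes solvable, and it is the same in every degree. As applications, we solve almost $2n$ random polynomial inequalities in $n$ variables, and random polynomial matrix inequalities of order almost $2\sqrt n$. In both cases the starting point is found with logarithmically many evaluations of $F$ and $F'$.\\

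\noindent
{\bf Keywords:} Inclusion problems, inexact Newton's method, Robinson's condition, Smale's 17th problem, statistical dimension.
\end{abstract}

\section{Introduction}\label{sec:int}
This paper is concerned with the cost of solving the nonlinear inclusion
\begin{equation}\label{eq:inc}
F(x)\in C
\end{equation}
when no approximate solution is given. Here $F:\R^n\to\R^m$ is a polynomial function and $C\subset\R^m$ is a nonempty closed convex cone. Systems of equations, systems of inequalities and polynomial matrix inequalities correspond, respectively, to the zero cone, to an orthant and to the positive semidefinite cone.

Robinson \cite{Robinson} extended Newton's method to \eqref{eq:inc} by taking the shortest step that solves the linearized inclusion. Affine invariant convergence theorems, including versions of Smale's $\alpha$-theorem \cite{Smale86}, were proved by Li and Ng \cite{LiNg} and by Ferreira \cite{Ferreira}. Ferreira and Silva \cite{FS} showed that the steps may be computed with a fixed relative residual tolerance $\theta$. With the convex process $T_zd:=F'(z)d-C$, their method, started at $z_0=z$, is $z_{k+1}=z_k+d_k$, where
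\begin{equation}\label{eq:newton}
d_k\in\argmin\left\{\|d\|:F(z_k)+F'(z_k)d+r_k\in C\right\},\qquad
\|T_z^{-1}[\pm r_k]\|\le\theta\,\|T_z^{-1}[-F(z_k)]\|.
\end{equation}
These results make two assumptions on the starting point, which in the $\alpha$-theory read as follows.
\begin{itemize}
\item[{\bf H1.}] Robinson's condition holds at $z$, that is, $\rge T_z=\R^m$.
\item[{\bf H2.}] There are $b,\gamma>0$ with $\alpha:=b\gamma<3-2\sqrt2$ such that
\[
\|T_z^{-1}[-F(z)]\|\le b,\qquad \|T_z^{-1}F^{(j)}(z)/j!\|\le\gamma^{j-1},\quad j\ge2.
\]
\end{itemize}
They do not say how such a point can be found. Feasibility of polynomial systems is NP-hard, so it is natural to ask this for random data. For equations, this is the question in Smale's 17th problem \cite{Smale98}. Over the complex numbers it was solved by Beltr\'an and Pardo \cite{BP}, and deterministically by Lairez \cite{Lairez}. Over the reals, Montanari and Subag \cite{MS17} solve $n-O(\sqrt{n\log n})$ random homogeneous equations in $n$ variables, in polynomial time and with high probability, and $n-1$ equations when the degree is very large; see also \cite{MS23,MS26}. These results apply to \eqref{eq:inc} only after $C$ is replaced by a subspace contained in it. For a pointed cone they therefore require $m<n$.

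Our aim is to treat the real problem for an arbitrary cone. We use Smale's distribution. A {\it Kostlan function} of degree $p$ is
\begin{equation}\label{eq:kostlan}
F(x)=\sum_{|\nu|=p}\Big(\frac{p!}{\nu_1!\cdots\nu_n!}\Big)^{1/2}g_\nu\,x^\nu ,
\end{equation}
where the $g_\nu$ are independent standard Gaussian vectors in $\R^m$. We look for a solution $x\ne0$; nonhomogeneous functions are treated in Section~\ref{sec:nonhom}. The cone enters through the single number
\begin{equation}\label{eq:delta}
\delta:=\E\,\dist(g,C)^2,\qquad g\ \text{standard Gaussian in }\R^m,
\end{equation}
which is the statistical dimension of the polar cone \cite{ALMT}. At a point fixed in advance, {\bf H1} passes from unlikely to likely as $n$ crosses $\delta$. For $p=1$ the same is true of the existence of a nonzero solution (Proposition~\ref{pr:sharp}). But such a point is far from feasible, since its image is at distance about $\sqrt\delta$ from $C$.

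We prove that the threshold for {\bf H1} is enough to obtain {\bf H2} as well. Let $N=\max\{m,n,p\}$ and $p\ge2$. If
\[
n\ge\delta+c\,(n\log N)^{3/4},
\]
with $c$ an absolute constant, then a point satisfying {\bf H1} and {\bf H2} can be found in polynomial time with high probability, given the projection onto $C$. When $\delta\le(1-\eps)n$, this takes $O(\eps^{-1}\log N)$ evaluations of $F$ and $F'$. In other words, up to the margin, {\it a random polynomial inclusion of any degree can be solved efficiently whenever the random linear inclusion with the same cone is solvable}. We know of no earlier result of this kind for general cones, or for $m>n$ polynomial inequalities with $m/n$ close to $2$. For $C=\{0\}$ our margin is wider than that of \cite{MS17}, which also allows unequal degrees.

Several ideas come from the study of spin glasses. Paths with orthogonal increments are due to Subag \cite{Subag} and Montanari \cite{Montanari}, and conditioning on the queries of an iteration goes back to Bolthausen \cite{Bolthausen}. For a {\it linear} Gaussian function and coordinatewise targets, El Alaoui and Sellke \cite{ES}, Montanari and Zhou \cite{MZ} and Huang, Sellke and Sun \cite{HSS} steer the values along a controlled diffusion. In particular, \cite{HSS} has a budget shared between drift and diffusion, of which our inequality \eqref{eq:budget} is an analogue. We add three things. The first is a control whose cost is at most $\delta$ for every cone. The second is a Galerkin step which realizes this control exactly, so that errors do not accumulate. The third is a proof of Robinson's condition at the output from the fact that the procedure tolerates errors in the residual.

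Section~\ref{sec:not} collects the notation and the results that we quote. Section~\ref{sec:main} describes the procedure and states the main theorem, and Section~\ref{sec:prel} contains the estimates on the cone and on the random function. The theorem is proved in Section~\ref{sec:an} and applied in Section~\ref{sec:sc}. Section~\ref{sec:fr} lists what remains open.

\subsection{Notation and auxiliary results}\label{sec:not}
Norms of vectors are Euclidean, $\|\cdot\|_{\rm F}$ is the Frobenius norm, and $B[x,r]$ is the closed ball. We write
\[
T_z^{-1}y=\{d:F'(z)d-y\in C\},\qquad \|T_z^{-1}y\|=\inf\{\|d\|:d\in T_z^{-1}y\},\qquad \|T_z^{-1}\|=\sup_{\|y\|\le1}\|T_z^{-1}y\|.
\]
For a multilinear map $A$, $\|T_z^{-1}A\|$ is the supremum of $\|T_z^{-1}A(d_1,\dots,d_j)\|$ over unit vectors.

\begin{theorem}[Ferreira and Silva {\cite[Section 4.2]{FS}}]\label{th:FS}
Suppose that {\bf H1} and {\bf H2} hold and that $0\le\theta\le2(1+\sqrt\alpha)^{-2}-1$. Then the method \eqref{eq:newton} is well defined,
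\[
\|T_z^{-1}[-F(z_k)]\|\le\Big(\frac{1+\theta^2}{2}\Big)^kb,
\]
and $\{z_k\}$ converges to a solution $x_*$ of \eqref{eq:inc} with $\|x_*-z\|\le b/(\sqrt\alpha+\alpha)$.
\end{theorem}
In \cite{FS}, $\gamma$ is the least constant allowed in {\bf H2}. The proof there uses only that $t/(1-\gamma t)-2t+b$ is a majorant function, which remains true for larger $\gamma$. For $\theta=0$ the convergence is $R$-quadratic \cite{Ferreira,LiNg}.

Let $C^\circ=\{u:\ip uy\le0\text{ for all }y\in C\}$, and let $\Pi$ be the projection onto $C^\circ$. By Moreau's decomposition, $y-\Pi(y)$ is the projection of $y$ onto $C$, and
\begin{equation}\label{eq:moreau}
\ip{y}{\Pi(y)}=\|\Pi(y)\|^2,\qquad \|\Pi(y)\|=\dist(y,C)=\max\{\ip uy:u\in C^\circ,\ \|u\|\le1\}.
\end{equation}
The map $\Pi$ is $1$-Lipschitz and is the gradient of the convex function $\frac12\dist(\cdot,C)^2$. Hence $\Pi'(y)$ exists almost everywhere and is symmetric, with spectrum in $[0,1]$.

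By a theorem of Banach \cite{Banach}, a homogeneous polynomial on a Euclidean space has the same norm as its symmetric multilinear form. So if $P$ is homogeneous of degree $p$, scalar or vector valued, and $\|P(x)\|\le S$ on the unit sphere, then
\begin{equation}\label{eq:banach}
\|P^{(j)}(x)\|\le p^jS,\qquad \|x\|\le1,\quad j\ge1.
\end{equation}
The unit sphere of $\R^n$ has an $r$-net with at most $(1+2/r)^n$ points.

We use four standard facts; see \cite{BLM} for {\bf G1} and \cite[Theorem II.13]{DS} for {\bf G3}. Here $g,g'$ are independent standard Gaussian vectors and $\Var Y=\E\|Y-\E Y\|^2$.
\begin{itemize}
\item[{\bf G1.}] If $\varphi$ is $L$-Lipschitz, then $\Var\varphi(g)\le\E\|\varphi'(g)\|_{\rm F}^2$. If $\varphi$ is also real valued, then $\varphi(g)>\E\varphi(g)+Lt$ has probability at most $e^{-t^2/2}$.
\item[{\bf G2.}] (Hermite expansion.) If $\varphi(g)$ is square integrable, there are $\omega_j\ge0$ such that, for $0\le r\le1$,
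$\Var\,\E[\varphi(\sqrt r\,g+\sqrt{1-r}\,g')\mid g]=\sum_{j\ge1}\omega_jr^j$.
\item[{\bf G3.}] If $H$ is a standard Gaussian $i\times j$ matrix, then with probability at least $1-2e^{-t^2/2}$,
$(\sqrt i-\sqrt j-t)\|y\|\le\|Hy\|\le(\sqrt i+\sqrt j+t)\|y\|$ for all $y$.
\item[{\bf G4.}] Suppose that, given a $\sigma$-field $\mathcal A$, a vector is standard Gaussian in an $\mathcal A$-measurable subspace. Then, given $\mathcal A$, its components in an $\mathcal A$-measurable orthogonal decomposition of that subspace are independent and standard Gaussian.
\end{itemize}

\section{The starting point procedure}\label{sec:main}
We first describe the procedure and then state the main theorem. Fix $\eps\in(0,1)$ and an integer $N\ge\max\{m,n,p\}$. Put
\[
h:=\frac{\eps}{10},\qquad K:=\Big\lceil\frac{40\log N}{\log(1+h)}\Big\rceil,\qquad
s_k:=\begin{cases}\frac12(1+h)^{k-K},&0\le k\le K,\\[2pt] 1-\frac12(1+h)^{K-k},&K\le k\le2K,\end{cases}
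\]
\[
q_k:=s_k^{1/p},\qquad a_k:=\min\{1,\sqrt{2s_k}\},\qquad \sigma_k:=\big[p\,q_k^{p-1}(q_{k+1}-q_k)\big]^{1/2}.
\]
Let $M:=N^4$. Draw independent standard Gaussian vectors $\zeta_1,\dots,\zeta_M$ and $\xi_0,\dots,\xi_{2K-1}$ in $\R^m$, independent of $F$. The {\it smoothed projection} and its sample version are
\[
\Phi_s(y):=\E\,\Pi(y+\sqrt{1-s}\,g),\qquad \tilde\Phi_s(y):=\frac1M\sum_{i=1}^M\Pi(y+\sqrt{1-s}\,\zeta_i).
\]
Write $\mu:=\Phi_0(0)$ and $\tilde\mu:=\tilde\Phi_0(0)$.

\medskip
\noindent{\bf Procedure.} Let $e_0$ be the first coordinate vector, $x_0:=\sqrt{q_0}\,e_0$ and $X_0:=F(x_0)$. For $k=0,\dots,2K-1$, do the following.
\begin{enumerate}
\item Put $Y_k:=\tilde\Phi_{s_k}(X_k)-(1-a_k)\tilde\mu$ and $c_k:=Y_k-Y_{k-1}$, with $c_0:=0$. Let
\[
U_k:=\spn\{\tilde\mu,c_0,\dots,c_k\}\subset\R^m,\qquad V_k:=\spn\{e_0,\dots,e_k\}\subset\R^n,
\]
and let $Q_k$ and $P_k$ be the orthogonal projectors onto $U_k$ and $V_k^\perp$.
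\item Put $G_k:=(p\,q_k^{p-1})^{-1/2}F'(x_k)P_k$ and $\tau_k:=Q_k\xi_k-c_k/\sigma_k$. Look for a unit vector $e_{k+1}\perp V_k$ with
\begin{equation}\label{eq:step}
Q_kG_k\,e_{k+1}=\tau_k.
\end{equation}
\item Put $x_{k+1}:=x_k+\sqrt{q_{k+1}-q_k}\;e_{k+1}$ and
\begin{equation}\label{eq:X}
X_{k+1}:=X_k+F(x_{k+1})-F(x_k)+\sigma_kQ_k(\xi_k-G_ke_{k+1}).
\end{equation}
\end{enumerate}
The output is $z:=x_{2K}$.
\medskip

In item 2, we choose a unit vector $e\in V_k^\perp\cap\ker Q_kG_k$ by a fixed rule, say Gaussian elimination, which uses only $V_k$ and $Q_kG_k$. Such a vector exists because $\dim U_k,\dim V_k\le2K$, and we shall have $4K<n$. If the linear system \eqref{eq:step} has a solution of norm at most one, we say that step $k$ {\it succeeds}. We then take for $e_{k+1}$ its least norm solution plus the nonnegative multiple of $e$ which makes the norm equal to one. Otherwise we take $e_{k+1}=e$. Thus the procedure is always defined, and $\|x_k\|^2=q_k$.

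\begin{theorem}\label{th:main}
There is an absolute constant $\Lambda$ with the following property. Let $C\subset\R^m$ be a nonempty closed convex cone, and let $F:\R^n\to\R^m$ be a Kostlan function of degree $p\ge2$. Suppose that
\begin{equation}\label{eq:hyp}
\delta\le(1-\eps)n,\qquad \eps^4n\ge\Lambda\log^3N.
\end{equation}
Then, with probability at least $1-1/N$, the output $z$ satisfies {\bf H1}, with $\|T_z^{-1}\|\le N^7$, and {\bf H2}, with
\[
b=N^{-12},\qquad\gamma=N^{10},\qquad\alpha=N^{-2}.
\]
On this event, for every $\theta\in[0,1-4/N]$, the inexact Newton's method \eqref{eq:newton} started at $z$ is well defined. For any choice of the residuals it converges to a point $x_*\ne0$ with $F(x_*)\in C$ and $\|x_*-z\|\le N^{-11}$.
\end{theorem}

\begin{remark}\label{rm:cost}
The procedure evaluates $F$ and $F'$ at no more than $2K+1=O(\eps^{-1}\log N)$ points. Besides this, it uses $O(N^5)$ projections onto $C$ and $O(N^6)$ arithmetic operations, root extractions and Gaussian samples. Since $F$ has at least $\max\{m,n,p\}$ coefficients, for $N=\max\{m,n,p\}$ the total cost, in the real number model, is polynomial in the size of the input.
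\end{remark}

The next result explains in what sense the threshold $\delta$ is the right one.

\begin{proposition}\label{pr:sharp}
Let $F$ be a Kostlan function of degree $p\ge1$.
\begin{itemize}
\item[(i)] Let $x\neq0$ be fixed, $0<\eta<1$ and $r=\sqrt{8m\log(4/\eta)}$. If $n\ge\delta+r$, Robinson's condition holds at $x$ with probability at least $1-\eta$. If $n\le\delta-r$, it holds with probability at most $\eta$. In the latter case, for $p=1$, a nonzero solution of \eqref{eq:inc} exists with probability at most $\eta$.
\item[(ii)] If $C$ is a subspace and $\delta\ge n$, then almost surely there is no nonzero solution.
\item[(iii)] There is an absolute constant $c$ such that, for every cone and every $p\ge2$, if $\delta\ge c\,n\log p$ then a nonzero solution exists with probability at most $e^{-n}$.
\end{itemize}
\end{proposition}

Here is the idea behind the procedure. If the steps up to $k$ succeed, then \eqref{eq:step} and \eqref{eq:X} give $F(x_{k+1})=X_{k+1}-Y_k+Y_0$. We shall see that $X_k$ is exactly a Brownian motion at time $s_k$. The correction $Y_k$ starts near $0$ and ends near $\Pi(X_k)$, so $F(z)$ is close to $C$. The question is whether each increment $c_k$ can be produced by a unit vector. A step has a budget of about $n$, and the martingale $\Phi_{s_k}(X_k)$ costs at most about $\delta$. Its mean $\mu$ must be paid for as well. Before time $1/2$ the martingale costs only $\delta-\|\mu\|^2$, and the remainder pays for the mean. This last point uses $p\geq2$: the derivative changes along the path, so that the direction $\mu$ can be used again at each step.

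From here until the end of Section~\ref{sec:rob} we assume \eqref{eq:hyp}, with $\Lambda$ large. Constants in $O(\cdot)$ are absolute, and $o(\cdot)$ refers to $\Lambda\to\infty$, uniformly in all the data. Note that $N\ge n\ge\Lambda\log^32$ is large, and that $h\ge1/N$. Since $1/\eps\le K=O(\eps^{-1}\log N)$, we have
\begin{equation}\label{eq:small}
K^2=o(\eps^2n),\qquad K^3=o(n),\qquad K=o(\eps^3n),\qquad e^{-K}\le N^{-40}.
\end{equation}

To prove Robinson's condition we need perturbed runs of the procedure. Put $\Delta_k:=s_k-s_{k-1}$ and fix an index $\ell$ with
\begin{equation}\label{eq:ell}
K<\ell<2K,\qquad N^{-10}\le1-s_\ell\le2N^{-10}.
\end{equation}
For a nonrandom $w\in\R^m$ with $\|w\|^2\le\Delta_\ell$, the {\it run with error $w$} is the procedure with $c_\ell:=Y_\ell-Y_{\ell-1}+w$ and no other change. Its output is denoted by $z^w$, so that $z=z^0$. Sections~\ref{sec:prel} and \ref{sec:succ} apply to each such run.

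\subsection{Preliminary results}\label{sec:prel}
Put $\eta_0:=1$ and $\eta_k:=1-(q_{k-1}/q_k)^{p-1}$ for $k\ge1$. This will be the fraction of the variance of $G_k$ which is new at step $k$.

\begin{lemma}\label{lm:par}
We have $N^{-40}/4\le s_0=1-s_{2K}\le N^{-40}$. Moreover:
\begin{itemize}
\item[(i)] $\Delta_k\le(1+h)^2\sigma_k^2$ for $1\le k<2K$;
\item[(ii)] $\eta_k\ge h/3$ for $1\le k\le K+1$;
\item[(iii)] $(a_k-a_{k-1})^2\le(1+h)\eta_k\Delta_k$ for $1\le k\le K$, and $a_k=1$ for $k\ge K$.
\end{itemize}
\end{lemma}
\begin{proof}
The bounds on $s_0$ follow from the choice of $K$. We have $\Delta_k=hs_{k-1}$ for $k\le K$ and $\Delta_k=h(1-s_k)$ for $k>K$. Hence $\Delta_k\le(1+h)\Delta_{k+1}$ and $s_{k+1}\le(1+h)s_k$. By convexity,
\[
\Delta_{k+1}\le p\,q_{k+1}^{p-1}(q_{k+1}-q_k)\le(s_{k+1}/s_k)\sigma_k^2,
\]
which gives (i). Since $p\ge2$, we have $\eta_k\ge1-\sqrt{s_{k-1}/s_k}\ge\Delta_k/(2s_k)$. The last quantity equals $h/(2+2h)$ for $k\le K$ and $h/(2+4h)$ for $k=K+1$, which gives (ii). For $k\le K$ we have $(a_k-a_{k-1})^2\le\Delta_k^2/(2s_{k-1})=(1+h)\Delta_k^2/(2s_k)$, which gives (iii).
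\end{proof}

\subsubsection{The smoothed projection}
We bound the increments of $\Phi_s$ along a Brownian motion. The bounds must hold at times very close to $1$, where there is almost no smoothing. For this we need the concentration of $\kappa(y):=\tr\Pi'(y)\in[0,m]$. For polyhedral cones this is a form of the concentration of intrinsic volumes \cite{ALMT,MT}. We give a direct proof for all cones.

\begin{lemma}\label{lm:trace}
With probability at least $1-2e^{-K}$, we have $\kappa(g)\le\delta+O(\sqrt{nK})$.
\end{lemma}
\begin{proof}
Let $\lambda=\sqrt{K/n}\le1$. The map $S(y)=y+\lambda\Pi(y)$ is Lipschitz and strongly monotone, so it is a bi-Lipschitz bijection of $\R^m$. By \eqref{eq:moreau}, $\|S(y)\|^2=\|y\|^2+(2\lambda+\lambda^2)\|\Pi(y)\|^2$. Since $1+\lambda r\ge(1+\lambda)^r$ for $r\in[0,1]$, we also have $\det S'(y)\ge(1+\lambda)^{\kappa(y)}$. Changing variables by $S$ in the integral of the Gaussian density gives
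\[
\E\Big[(1+\lambda)^{\kappa(g)}\exp\big(-(\lambda+\lambda^2/2)\|\Pi(g)\|^2\big)\Big]\le1.
\]
By Markov's inequality and {\bf G1}, with probability at least $1-2e^{-K}$ the expression in brackets is at most $e^K$ and $\|\Pi(g)\|\le\sqrt\delta+\sqrt{2K}$. Using $\log(1+\lambda)\ge\lambda/(1+\lambda)$ and $\delta\le n$, we then obtain
\[
\kappa(g)\le(1+\lambda)\big[(1+\lambda/2)(\sqrt\delta+\sqrt{2K})^2+K/\lambda\big]=\delta+O(\sqrt{nK}).\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:incr}
Let $0<s<t<1$ and $\Delta=t-s$. Let $X\sim\mathcal N(0,sI)$, and let $Q$ be a random orthogonal projector of rank at most $2K$, with $(X,Q)$ independent of $g$. Put $D=\Phi_t(X+\sqrt\Delta\,g)-\Phi_s(X)$. Then, with probability $1-O(me^{-K})$,
\begin{itemize}
\item[(i)] $\|QD\|^2=O(K\Delta)$;
\item[(ii)] $\|D\|^2\le\Delta\,[\delta+O(\sqrt{nK})]$;
\item[(iii)] $\|D\|^2\le\Delta\,[\delta-\|\mu\|^2+O(\sqrt{nK})]$, provided that $t\le1/2$.
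\end{itemize}
\end{lemma}
\begin{proof}
Given $(X,Q)$, the vector $D$ is a centered $\sqrt\Delta$-Lipschitz function of $g$. By {\bf G1}, the conditional mean of $\|QD\|^2$ is at most $2K\Delta$, and (i) follows from the tail bound in {\bf G1}. Put $v(y)^2=\E[\|D\|^2\mid X=y]$. The same tail bound gives $\|D\|\le v(X)+\sqrt{2K\Delta}$ with probability at least $1-e^{-K}$. Since $\delta\le n$, it suffices to prove (ii) and (iii) for $v(X)$ in place of $\|D\|$.

The matrix $\Phi_t'(y)=\E\,\Pi'(y+\sqrt{1-t}\,g)$ is symmetric with spectrum in $[0,1]$, so $\|\Phi_t'\|_{\rm F}^2\le\tr\Phi_t'$. By {\bf G1},
\[
v(X)^2\le\Delta\,\E[\kappa(X+\sqrt{1-s}\,g)\mid X].
\]
Let $\bar\delta$ be the bound in Lemma~\ref{lm:trace}. The vector $X+\sqrt{1-s}\,g$ is standard Gaussian, so $(\kappa(X+\sqrt{1-s}\,g)-\bar\delta)_+$ has mean at most $2me^{-K}$. By Markov's inequality, $v(X)^2\le\Delta(\bar\delta+1)$ with probability at least $1-2me^{-K}$. This proves (ii).

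Now let $t\le1/2$. Apply {\bf G2} to $\Pi$, for which $\sum\omega_j=\delta-\|\mu\|^2$. Since $jt^{j-1}\le1$ for every $j\ge1$,
\begin{equation}\label{eq:half}
\E\,v(X)^2=\Var\Phi_t(X+\sqrt\Delta\,g)-\Var\Phi_s(X)=\sum_{j\ge1}\omega_j(t^j-s^j)\le\Delta(\delta-\|\mu\|^2).
\end{equation}
Next fix $y,y'$ and let $\varphi(g)=\Pi(y+\sqrt{1-s}\,g)-\Pi(y'+\sqrt{1-s}\,g)$, so that $\|\varphi(g)\|\le\|y-y'\|$. With $r=\Delta/(1-s)$, the triangle inequality in $L^2$ and {\bf G2} give
\[
|v(y)-v(y')|^2\le\Var\,\E[\varphi(\sqrt r\,g+\sqrt{1-r}\,g')\mid g]\le r\|y-y'\|^2.
\]
As $sr\le\Delta$, the variable $v(X)$ is a $\sqrt\Delta$-Lipschitz function of the standard Gaussian vector $X/\sqrt s$. Now (iii) follows from \eqref{eq:half} and {\bf G1}.
\end{proof}

\subsubsection{The random function along the iterates}
In this section we find the conditional laws of $X_k$ and $G_k$. Nothing here assumes that the steps succeed. A random matrix is called {\it standard Gaussian on $V^\perp$} if it is standard Gaussian in the space of $m\times n$ matrices which vanish on $V$.

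Give the space of homogeneous functions of degree $p$ the Weyl inner product, that is, the one for which \eqref{eq:kostlan} is standard Gaussian. It is invariant under orthogonal changes of variables. For a subspace $V\subset\R^n$, let $\mathcal H_V$ be the span of the monomials of degree at most one in the variables of $V^\perp$. This space increases with $V$, and the projection of $F$ onto it is
\[
F_V(x+y)=F(x)+F'(x)y,\qquad x\in V,\quad y\in V^\perp.
\]
Let $\mathcal G_k$ be the $\sigma$-field generated by all the $\zeta_i$ and $\xi_j$ and by $F_{V_0},\dots,F_{V_k}$. Since $x_j\in V_j$, the objects $X_k$, $G_k$ and $e_{k+1}$ are $\mathcal G_k$-measurable.

\begin{lemma}\label{lm:fresh}
The vector $X_0$ is $\mathcal N(0,s_0I)$, the matrix $G_0$ is standard Gaussian on $V_0^\perp$, and they are independent. Moreover,
\begin{align}
F(x_{k+1})&=F(x_k)+\sigma_kG_ke_{k+1}+E_k,\label{eq:Fk}\\
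G_{k+1}&=\sqrt{1-\eta_{k+1}}\;G_kP_{k+1}+\sqrt{\eta_{k+1}}\;W_{k+1},\label{eq:Gk}
\end{align}
where, given $\mathcal G_k$, the vector $E_k$ is $\mathcal N(0,(\Delta_{k+1}-\sigma_k^2)I)$, the matrix $W_{k+1}$ is standard Gaussian on $V_{k+1}^\perp$, and they are independent.
\end{lemma}
\begin{proof}
The first statement is read from \eqref{eq:kostlan}. By induction and {\bf G4}, given $\mathcal G_k$ the remainder $R=F-F_{V_k}$ is standard Gaussian in $\mathcal H_{V_k}^\perp$. We have $F_{V_k}(x_{k+1})=F(x_k)+\sigma_kG_ke_{k+1}$ and $F_{V_k}'(x_{k+1})P_{k+1}=F'(x_k)P_{k+1}$. So \eqref{eq:Fk} and \eqref{eq:Gk} hold with
\[
E_k=R(x_{k+1}),\qquad W_{k+1}=(\eta_{k+1}\,p\,q_{k+1}^{p-1})^{-1/2}R'(x_{k+1})P_{k+1}.
\]
Take $\mathcal G_k$-measurable orthonormal coordinates adapted to $V_k\subset V_{k+1}$, with $y_1$ along $x_k$ and $y_2$ along $e_{k+1}$. Put $r=q_{k+1}-q_k$. The value $R(x_{k+1})$ involves only the monomials $y_1^{p-j}y_2^j$ with $j\ge2$. Each of its entries has variance
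\[
\sum_{j\ge2}\binom pjq_k^{p-j}r^j=\Delta_{k+1}-\sigma_k^2.
\]
For a coordinate $y_i$ of $V_{k+1}^\perp$, the derivative $\partial_iR(x_{k+1})$ involves only the monomials $y_1^{p-1-j}y_2^jy_i$ with $j\ge1$. Each of its entries has variance
\[
p\sum_{j\ge1}\binom{p-1}jq_k^{p-1-j}r^j=\eta_{k+1}\,p\,q_{k+1}^{p-1}.
\]
These sets of monomials are disjoint, which gives the independence.
\end{proof}

The procedure sees $G_j$ only through $Q_jG_j$, and we now use this. Let $\mathcal F_k\subset\mathcal G_k$ be generated by the $\zeta_i$, by $X_0,\dots,X_k$, and by $\xi_j$ and $Q_jG_j$ for $j<k$. Then $c_k$, $U_k$ and $V_k$ are $\mathcal F_k$-measurable. We set $Q_{-1}=0$ and $G_{-1}=0$.

\begin{lemma}\label{lm:law}
For $0\le k<2K$ the following hold.
\begin{itemize}
\item[(i)] There is a matrix $H_k$ which, given $\mathcal F_k$, is standard Gaussian on $V_k^\perp$, and such that
\[
G_k=\sqrt{1-\eta_k}\;Q_{k-1}G_{k-1}P_k+\big(\sqrt{\eta_k}\,Q_{k-1}+I-Q_{k-1}\big)H_k.
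\]
\item[(ii)] Given $\mathcal F_k$, the increment $X_{k+1}-X_k$ is $\mathcal N(0,\Delta_{k+1}I)$.
\end{itemize}
In particular, $(X_k)$ is a Brownian motion observed at the times $s_k$, and it is independent of the $\zeta_i$.
\end{lemma}
\begin{proof}
For $k=0$, (i) holds with $H_0=G_0$. Suppose that (i) holds at $k$. The identity in (i) determines $H_k$, so $H_k$ is $\mathcal G_k$-measurable. Both $H_k$ and the generators of $\mathcal F_k$ are functions of $F$, the $\zeta_i$ and $\xi_0,\dots,\xi_{k-1}$, so they are jointly independent of $\xi_k$.

Let $\mathcal F_k'\subset\mathcal G_k$ be generated by $\mathcal F_k$, $\xi_k$ and $Q_kH_k$. Since $U_{k-1}\subset U_k$, the matrix $Q_kG_k$ is $\mathcal F_k'$-measurable, and therefore so is $e_{k+1}$. Also $(I-Q_k)G_k=(I-Q_k)H_k$. Put
\[
\chi:=(I-Q_k)G_ke_{k+1},\qquad A:=(I-Q_k)G_kP_{k+1}.
\]
By {\bf G4}, given $\mathcal F_k'$ these are independent and standard Gaussian, the first in $U_k^\perp$ and the second among the maps from $V_{k+1}^\perp$ to $U_k^\perp$. Both are $\mathcal G_k$-measurable. By Lemma~\ref{lm:fresh}, the law of $(E_k,W_{k+1})$ given $\mathcal G_k$ depends only on $V_{k+1}$. Hence $\chi$, $A$, $E_k$ and $W_{k+1}$ are independent given $\mathcal F_k'$, with the laws just described.

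By \eqref{eq:X} and \eqref{eq:Fk},
\[
X_{k+1}-X_k=\sigma_k(Q_k\xi_k+\chi)+E_k.
\]
Given $\mathcal F_k$, the vector $Q_k\xi_k+\chi$ is standard Gaussian in $\R^m$ and independent of $E_k$. This proves (ii). By \eqref{eq:Gk}, the identity in (i) holds at $k+1$ with
\[
H_{k+1}:=Q_kW_{k+1}+\sqrt{1-\eta_{k+1}}\;A+\sqrt{\eta_{k+1}}\,(I-Q_k)W_{k+1}.
\]
This matrix is standard Gaussian on $V_{k+1}^\perp$ given $\mathcal F_k'$, $\chi$ and $E_k$. These generate a $\sigma$-field containing $\mathcal F_{k+1}$, and $V_{k+1}$ is $\mathcal F_{k+1}$-measurable. So (i) holds at $k+1$.
\end{proof}

When $u\in U_k$, we write $u'=Q_{k-1}u$ and $u''=u-u'$ for its old and new parts at step $k$.

\begin{corollary}\label{cr:lower}
There is a nonrandom $\beta=O(\sqrt{K/n})$ such that, for each $0\le k<2K$, with probability at least $1-4e^{-K}$,
\begin{equation}\label{eq:lower}
\|G_k^Tu\|^2\ge(1-\beta)\Big[(1-\eta_k)\|P_kG_{k-1}^Tu'\|^2+\eta_kn\|u'\|^2+n\|u''\|^2\Big]\qquad\text{for all }u\in U_k.
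\end{equation}
\end{corollary}
\begin{proof}
By Lemma~\ref{lm:law}, $G_k^Tu=x+H_k^Ty$, where $x=\sqrt{1-\eta_k}\,P_kG_{k-1}^Tu'$ and $y=\sqrt{\eta_k}\,u'+u''\in U_k$. The vector $x$ lies in the range $L$ of $P_kG_{k-1}^TQ_{k-1}$. The spaces $L\subset V_k^\perp$ and $U_k$ are $\mathcal F_k$-measurable and have dimension at most $2K$, while $\dim V_k^\perp\ge n-2K$. Condition on $\mathcal F_k$. Apply {\bf G3}, with $t=\sqrt{2K}$, to the restriction of $H_k^T$ to $U_k$ and to its projection onto $L$. With the stated probability, for all $y\in U_k$ and $x\in L$,
\[
\|H_k^Ty\|\ge\big(\sqrt{n-2K}-2\sqrt{2K}\big)\|y\|,\qquad
2|\ip{x}{H_k^Ty}|\le6\sqrt{2K}\,\|x\|\|y\|\le3\sqrt{2K/n}\,\big(\|x\|^2+n\|y\|^2\big).
\]
Hence $\|x+H_k^Ty\|^2\ge(1-\beta)(\|x\|^2+n\|y\|^2)$, which is \eqref{eq:lower}.
\end{proof}

By \eqref{eq:small}, $\beta=o(1/K)$, and therefore also $\beta=o(\eps)$. We finish with a crude global bound.

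\begin{lemma}\label{lm:der}
With probability at least $1-e^{-K}$, we have $\|F^{(j)}(x)\|\le N^{j+1}$ for all $j\ge1$ and $\|x\|\le1$.
\end{lemma}
\begin{proof}
Take a $1/(2p)$-net of the unit sphere with at most $(5p)^n$ points. For a unit vector $x$, $F(x)$ is standard Gaussian. By {\bf G1}, with the stated probability $\|F(x)\|\le\sqrt m+\sqrt{2n\log(5p)+2K}\le N/2$ on the net. If $S$ is the maximum of $\|F\|$ on the sphere, then \eqref{eq:banach} with $j=1$ gives $S\le N/2+S/2$. Thus $S\le N$, and \eqref{eq:banach} gives the claim.
\end{proof}

\section{Analysis of the procedure}\label{sec:an}
We first show that each run ends at an almost feasible point. We then compare $2m+1$ runs to obtain Robinson's condition.

\subsection{Success of the steps}\label{sec:succ}
The image of the unit ball under $Q_kG_k$ is a compact convex subset of $U_k$ with support function $u\mapsto\|G_k^Tu\|$. Hence step $k$ succeeds if, and only if,
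\begin{equation}\label{eq:crit}
\ip{\tau_k}{u}^2\le\|G_k^Tu\|^2\qquad\text{for all }u\in U_k.
\end{equation}
In that case, since $G_k^Tu\in V_k^\perp$ and $\ip{G_k^Tu}{e_{k+1}}=\ip{\tau_k}u$,
\begin{equation}\label{eq:left}
\|P_{k+1}G_k^Tu\|^2=\|G_k^Tu\|^2-\ip{\tau_k}u^2,\qquad u\in U_k.
\end{equation}

\begin{proposition}\label{pr:run}
Fix $w$ with $\|w\|^2\le\Delta_\ell$. With probability at least $1-6N^{-3}$, all steps of the run with error $w$ succeed, and
\[
\dist(F(z^w)+w,\,C)\le N^{-19}.
\]
\end{proposition}
\begin{proof}
{\it The good event.} For $1\le k<2K$ put
\[
D_k=\Phi_{s_k}(X_k)-\Phi_{s_{k-1}}(X_{k-1}),\qquad \tilde D_k=\tilde\Phi_{s_k}(X_k)-\tilde\Phi_{s_{k-1}}(X_{k-1}).
\]
By Lemma~\ref{lm:law}, given $(X_j)$ the vector $\tilde D_k$ is an average of $M$ independent vectors with mean $D_k$. Since $\Pi$ is $1$-Lipschitz,
\[
\E\|\tilde D_k-D_k\|^2\le\frac1M\,\E\big\|X_k-X_{k-1}+(\sqrt{1-s_k}-\sqrt{1-s_{k-1}})\zeta_1\big\|^2\le\frac{2m\Delta_k}M.
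\]
Similarly, $\E\|\tilde\mu-\mu\|^2\le m/M$. By Markov's inequality, outside an event of probability $5m/M\le5N^{-3}$,
\begin{equation}\label{eq:mc}
\|\tilde\mu-\mu\|\le1,\qquad\|\tilde D_k-D_k\|^2\le K\Delta_k\quad\text{for all }k.
\end{equation}
We also require the following.
\begin{itemize}
\item The conclusions of Lemma~\ref{lm:incr} hold for each $D_k$, with $Q=Q_{k-1}$. The lemma applies by Lemma~\ref{lm:law}(ii).
\item For each $k$, inequality \eqref{eq:lower} holds and $\|Q_k\xi_k\|=O(\sqrt K)$. Recall that $\xi_k$ is independent of $Q_k$.
\item The numbers $\|X_0\|/\sqrt{s_0}$, $\|X_{2K}-X_{2K-1}\|/\sqrt{\Delta_{2K}}$ and $\bar\zeta:=M^{-1}\sum\|\zeta_i\|$ are at most $\sqrt m+\sqrt{2K}$.
\end{itemize}
By Lemma~\ref{lm:incr}, Corollary~\ref{cr:lower} and {\bf G1}, these requirements fail with total probability $O(Kme^{-K})\le N^{-3}$. The rest of the proof is deterministic.

\smallskip
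{\it The size of $\tau_k$.} For $k\ge1$, by \eqref{eq:mc} and the bound on $w$, the vector $c_k$ differs from $D_k+(a_k-a_{k-1})\tilde\mu$ by $O(\sqrt{K\Delta_k})$. Since $\tilde\mu\in U_{k-1}$, the term in $\tilde\mu$ contributes only to the old part $\tau_k'$. For $1\le k\le K$, Lemmas~\ref{lm:par} and \ref{lm:incr} therefore give
\[
\|\tau_k'\|\le(1+h)^{3/2}\sqrt{\eta_k}\,\|\mu\|+O(\sqrt K),\qquad
\|\tau_k''\|^2\le(1+h)^2(\delta-\|\mu\|^2)+O(\sqrt{nK}).
\]
Here $\eta_k\ge h/3$ and $\|\mu\|^2\le\delta\le n$. By \eqref{eq:small}, both $\sqrt{nK/\eps}$ and $K/\eps$ are $o(\eps n)$. Also $(1+h)^3(1-\eps)\le1-0.6\,\eps$. Thus
\begin{equation}\label{eq:budget}
\frac{\|\tau_k'\|^2}{\eta_k}+\|\tau_k''\|^2\le(1+h)^3\delta+o(\eps n)\le\Big(1-\frac\eps2\Big)n,\qquad 1\le k\le K.
\end{equation}
The bound $(1-\eps/2)n$ also holds for $k=0$, since $\eta_0=1$ and $\|\tau_0\|^2=O(K)$. For $k>K$ the term in $\tilde\mu$ vanishes, and in the same way
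\begin{equation}\label{eq:late}
\|\tau_k'\|^2=O(K),\qquad\|\tau_k''\|^2\le\Big(1-\frac\eps2\Big)n,\qquad K<k<2K.
\end{equation}

{\it The steps $k\le K$.} By the Cauchy--Schwarz inequality, \eqref{eq:budget}, \eqref{eq:lower} and $\beta\le\eps/2$,
\[
\ip{\tau_k}u^2\le\Big(1-\frac\eps2\Big)n\,\big(\eta_k\|u'\|^2+\|u''\|^2\big)\le\|G_k^Tu\|^2,\qquad u\in U_k.
\]
So these steps succeed, by \eqref{eq:crit}.

\smallskip
{\it The steps $k>K$.} Now $\eta_k$ becomes very small, and we must use what the earlier steps have left. Put
\[
\lambda_k:=\frac{hn}4-(k-K-1)\frac{hn}{8K}\in\Big[\frac{hn}8,\frac{hn}4\Big].
\]
We prove by induction that, for $K<k<2K$,
\begin{equation}\label{eq:ind}
\|G_k^Tu\|^2\ge\lambda_k\|u'\|^2+(1-\beta)n\|u''\|^2,\qquad u\in U_k.
\end{equation}
For $k=K+1$ this follows from \eqref{eq:lower} and $\eta_{K+1}\ge h/3$. Suppose that it holds at $k$. By \eqref{eq:late} and $K^2=o(\eps^2n)$,
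\[
\ip{\tau_k}u^2\le\Big(1+\frac4\eps\Big)\|\tau_k'\|^2\|u'\|^2+\Big(1+\frac\eps4\Big)\|\tau_k''\|^2\|u''\|^2
\le\frac{hn}{16K}\|u'\|^2+\Big(1-\frac\eps4\Big)n\|u''\|^2.
\]
Put $\bar\lambda=\lambda_k-hn/(16K)\in(0,n)$. Since $(\eps/4-\beta)n\ge hn/4\ge\bar\lambda$, subtracting from \eqref{eq:ind} gives
\[
\|G_k^Tu\|^2-\ip{\tau_k}u^2\ge\bar\lambda\|u\|^2,\qquad u\in U_k.
\]
So step $k$ succeeds, and by \eqref{eq:left} we have $\|P_{k+1}G_k^Tu\|^2\ge\bar\lambda\|u\|^2$ on $U_k$. If $k+1<2K$, insert this in \eqref{eq:lower} at step $k+1$. The coefficient of $\|u'\|^2$ is then at least
\[
(1-\beta)\big[(1-\eta_{k+1})\bar\lambda+\eta_{k+1}n\big]\ge(1-\beta)\bar\lambda\ge\lambda_{k+1},
\]
because $\beta\le1/(4K)$. This completes the induction, and all steps succeed.

\smallskip
{\it The residual.} By \eqref{eq:step} and \eqref{eq:X}, $F(x_{k+1})-F(x_k)=X_{k+1}-X_k-c_k$ for every $k$. Summing, and writing $j=2K-1$, we get $F(z^w)+w=X_{2K}-Y_j+Y_0$. Since $X_j-\Pi(X_j)\in C$ and $Y_j=\tilde\Phi_{s_j}(X_j)$,
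\[
\dist(F(z^w)+w,C)\le\|X_{2K}-X_j\|+\|\Pi(X_j)-\tilde\Phi_{s_j}(X_j)\|+\|Y_0\|.
\]
The second term is at most $\sqrt{1-s_j}\,\bar\zeta$. For the third,
\[
\|Y_0\|\le\|\tilde\Phi_{s_0}(X_0)-\tilde\Phi_0(0)\|+a_0\|\tilde\mu\|\le\|X_0\|+(s_0+\sqrt{2s_0})\,\bar\zeta.
\]
As $\Delta_{2K}\le1-s_j\le2s_0$, the total is $O(\sqrt{Ns_0})\le N^{-19}$.
\end{proof}

\subsection{Robinson's condition and convergence}\label{sec:rob}
The runs with different errors separate only at step $\ell$, so their outputs are very close to each other. On that scale $F$ is almost linear. The fact that every small error can be corrected then becomes a statement about $T_z$.

\begin{proof}[{\bf Proof of Theorem~\ref{th:main}}]
Put $t=\sqrt{1-s_\ell}$, so that $\Delta_\ell=ht^2$. Let $\mathcal W$ be the set of the $2m$ vectors of length $\sqrt h\,t$ along the coordinate axes of $\R^m$. Consider the runs with errors $w\in\mathcal W\cup\{0\}$, all with the same $F$, $\zeta_i$ and $\xi_k$. With probability at least
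\[
1-6(2m+1)N^{-3}-e^{-K}\ge1-1/N,
\]
the conclusion of Proposition~\ref{pr:run} holds for all of them, and that of Lemma~\ref{lm:der} holds too. We work on this event.

All the runs have the same iterate $x_\ell$. By the orthogonality of the steps, $\|z^w-x_\ell\|^2=q_{2K}-q_\ell\le1-s_\ell$. Hence $\|z^w-z\|\le2t$. These points lie in the unit ball, so Lemma~\ref{lm:der} and \eqref{eq:ell} give
\[
\|F(z^w)-F(z)-F'(z)(z^w-z)\|\le2N^3t^2\le4N^{-7}.
\]
By homogeneity, $F(z)=F'(z)z/p$. So the vector $d^w:=z/p+z^w-z$ satisfies
\begin{equation}\label{eq:open}
\|d^w\|\le1,\qquad\dist(F'(z)d^w+w,\,C)\le4N^{-7}+N^{-19}\le5N^{-7}.
\end{equation}
Let $u\in C^\circ$ be a unit vector, and choose $w\in\mathcal W$ with $\ip uw\ge\sqrt{h/m}\;t\ge N^{-6}$. By \eqref{eq:moreau} and \eqref{eq:open}, $\ip{u}{F'(z)d^w+w}\le5N^{-7}$. Therefore
\[
\|F'(z)^Tu\|\ge N^{-6}-5N^{-7}\ge N^{-7}.
\]
The set $F'(z)B[0,1]-C$ is closed and convex. Its support function at $u$ equals $\|F'(z)^Tu\|$ if $-u\in C^\circ$, and $+\infty$ otherwise. It is thus at least $N^{-7}\|u\|$ for every $u$, and the set contains $B[0,N^{-7}]$. This proves {\bf H1} and $\|T_z^{-1}\|\le N^7$.

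Since $F(z)-\Pi(F(z))\in C$ and $C+C=C$, we have $T_z^{-1}[-\Pi(F(z))]\subset T_z^{-1}[-F(z)]$. Hence
\[
\|T_z^{-1}[-F(z)]\|\le N^7\dist(F(z),C)\le N^{-12}.
\]
For $j\ge2$, Lemma~\ref{lm:der} gives $\|T_z^{-1}F^{(j)}(z)/j!\|\le N^{j+8}\le N^{10(j-1)}$. This proves {\bf H2} with the stated constants.

Finally, $2(1+1/N)^{-2}-1\ge1-4/N$, so Theorem~\ref{th:FS} applies for every $\theta\in[0,1-4/N]$. It gives convergence to a solution with $\|x_*-z\|\le b/\sqrt\alpha=N^{-11}$. Since $\|z\|^2=q_{2K}\ge1/2$, we have $x_*\ne0$.
\end{proof}

\begin{remark}\label{rm:approx}
The projections need not be exact. Suppose that $\Pi$ is replaced in $\tilde\Phi_s$ by a fixed measurable map within distance $N^{-21}$ of it. Lemmas~\ref{lm:fresh} and \ref{lm:law} are unaffected. Since $\Delta_k\ge hs_0\ge N^{-42}$, the additional errors are absorbed by the $O(\cdot)$ terms in the proof of Proposition~\ref{pr:run}.
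\end{remark}

\subsection{Sharpness of the threshold}
\begin{proof}[{\bf Proof of Proposition~\ref{pr:sharp}}]
(i) The range $L$ of $F'(x)$ is a uniformly distributed subspace of dimension $\min\{m,n\}$. Robinson's condition, $L-C=\R^m$, is equivalent to $C^\circ\cap L^\perp=\{0\}$. If $n\ge m$ it holds almost surely, and the case $n\le\delta-r$ cannot occur. So let $n<m$.

We use \cite[Theorem I]{ALMT}. A convex cone of statistical dimension $\delta'$ shares a ray with a uniformly distributed subspace of dimension $i$ with probability at most $\eta$ if $\delta'+i\le m-r$, and with probability at least $1-\eta$ if $\delta'+i\ge m+r$. Applied to $C^\circ$ and $L^\perp$, with $\delta'=\delta$, this gives the first two claims. Applied to $C$ and $L$, with $\delta'=m-\delta$, it gives the third, because a linear $F$ is almost surely injective.

(ii) Here $\delta$ is the codimension of $C$. A solution is a common zero of $\delta\ge n$ independent Gaussian forms in $n$ variables, and the resultant of $n$ of them is almost surely nonzero.

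(iii) Take a $1/(8p)$-net of the unit sphere with at most $(17p)^n$ points. By {\bf G1}, for a unit vector $x$ the mean of $\dist(\pm F(x),C)$ lies in $[\sqrt{\delta-1},\sqrt\delta]$. So, if $c$ is large, all these distances at points of the net lie in $[\frac12\sqrt\delta,\frac32\sqrt\delta]$, except with probability at most $4(17p)^ne^{-\delta/32}\le e^{-n}$. Let $S$ be the maximum of $|\ip u{F(x)}|$ over $\|x\|=1$ and $u\in C^\circ\cap B[0,1]$. Apply \eqref{eq:moreau}, and \eqref{eq:banach} to each form $\ip uF$. This gives $S\le\frac32\sqrt\delta+S/8$, so $S\le2\sqrt\delta$. In the same way, $\dist(F(x),C)\ge\frac12\sqrt\delta-S/8>0$ on the whole sphere.
\end{proof}

\section{Special cases}\label{sec:sc}
We now apply Theorem~\ref{th:main} to two classical cones and to nonhomogeneous functions. In Sections~\ref{sec:ineq} and \ref{sec:psd}, $\eps\in(0,1)$ is fixed, $n$ is large depending on $\eps$, and $2\le p\le\exp(n^{1/4})$. We take $N=\max\{2n,p\}$, so that the second condition in \eqref{eq:hyp} holds.

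\subsection{Systems of equations and inequalities}\label{sec:ineq}
\begin{theorem}\label{th:ineq}
Let $F_1,\dots,F_{m_1+m_2}$ be the components of a Kostlan function of degree $p$ in $n$ variables, and suppose that
\[
m_1+\frac{m_2}2\le(1-\eps)n.
\]
Then, with probability at least $1-1/n$, the system $F_i(x)=0$ for $i\le m_1$, $F_i(x)\le0$ for $i>m_1$, has a nonzero solution, and the procedure finds a point satisfying {\bf H1} and {\bf H2} from which \eqref{eq:newton} converges to one. It runs in polynomial time and uses $O(\eps^{-1}\log(np))$ evaluations of $F$ and $F'$.
\end{theorem}
\begin{proof}
For $C=\{0\}\times\R_-^{m_2}$, formula \eqref{eq:delta} gives $\delta=m_1+m_2/2$. Also $m\le2n$, and the projection is explicit. Apply Theorem~\ref{th:main}.
\end{proof}
\begin{remark}
For $m_1=0$ this allows $2(1-\eps)n$ inequalities. The number $2n$ is Wendel's threshold \cite{Wendel} for the solvability of random homogeneous linear inequalities.
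\end{remark}

\subsection{Polynomial matrix inequalities}\label{sec:psd}
Identify $\R^m$ with the space of symmetric $r\times r$ matrices with the Frobenius norm. The coefficients $g_\nu$ in \eqref{eq:kostlan} are then independent matrices from the Gaussian orthogonal ensemble.

\begin{theorem}\label{th:psd}
Suppose that $r\le(2-\eps)\sqrt n$. Then, with probability at least $1-1/n$, the matrix inequality $F(x)\succeq0$ has a nonzero solution, and the procedure finds a point satisfying {\bf H1} and {\bf H2} from which \eqref{eq:newton} converges to one. It uses $O(\eps^{-1}\log(np))$ evaluations of $F$ and $F'$, and polynomially many arithmetic operations and spectral decompositions.
\end{theorem}
\begin{proof}
The positive semidefinite cone satisfies $C^\circ=-C$. By Moreau's decomposition and the symmetry of $g$, we have $\delta=m/2=r(r+1)/4$. This is at most $(1-\eps/2)n$ for large $n$. Apply Theorem~\ref{th:main} with $\eps/2$ in place of $\eps$.
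\end{proof}
\begin{remark}
By Remark~\ref{rm:approx}, approximate spectral decompositions suffice. The identity $\delta=m/2$ holds for every self-dual cone, so the same argument covers products of orthants, second order cones and semidefinite cones.
\end{remark}

\subsection{Nonhomogeneous functions}\label{sec:nonhom}
The nonhomogeneous Kostlan function in $n-1$ variables is $\hat F(y)=F(1,y)$, with $F$ as in \eqref{eq:kostlan}. Its components are independent, with covariance $(1+\ip y{y'})^p$.

\begin{theorem}
Under the assumptions and on the event of Theorem~\ref{th:main}, the limit $x_*=(t_*,y_*)\in\R\times\R^{n-1}$ satisfies $t_*>0$ and $\hat F(y_*/t_*)\in C$.
\end{theorem}
\begin{proof}
All steps of the procedure are orthogonal to $e_0$. So the first coordinate of $z$ is $\sqrt{q_0}\ge s_0^{1/4}\ge N^{-10}/2$, which exceeds $\|x_*-z\|$. Hence $t_*>0$ and $\hat F(y_*/t_*)=t_*^{-p}F(x_*)\in C$.
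\end{proof}

\section{Final remarks}\label{sec:fr}
For random polynomial inclusions, the starting point assumed by the theorems of Robinson, Li and Ng, and Ferreira and Silva can be computed in polynomial time, essentially as soon as Robinson's condition is likely to hold. The guarantee is one of high probability; we do not bound the expected cost of deciding every instance.

Several questions remain. By Proposition~\ref{pr:sharp}, the threshold $\delta$ is sharp for subspaces in every degree and for all cones in degree one, and it is of the right order for all cones in bounded degree. We do not claim that it is sharp for each individual cone when $p\ge2$. For the orthant we expect that more than $2n$ inequalities can be handled, and the methods of \cite{HSS} may identify the exact constant. We also expect that the margin $(n\log N)^{3/4}$ can be reduced to about $\sqrt n$, and that products of cones with a different degree on each factor can be treated. No attempt was made to optimize the powers of $N$.

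\end{document}
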